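# THE LIMITS OF POST-PROCESSING IN MONTE CARLO QUASI-INTERPOLATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Monte Carlo quasi-interpolant of Gao, Sun, Wu, and Zhou approximates a function in $W^l_\infty(\mathbb R^d)$ from $N$ uniform random samples at the rate $N^{-l/(2l+d)}$. This rate is optimal for noisy data, but exact data permit $N^{-l/d}$. We ask whether the loss can be repaired after the quasi-interpolant has been tabulated and the samples discarded. For every compactly supported Lipschitz kernel, tabulated with a fixed number of grid steps per bandwidth $h$, we prove that it cannot when $Nh^d\ge C\log N$. Even with exact data and an exact table, no measurable function of the table has a better worst-case rate. The same holds for smooth kernels with bounded derivatives, evaluated at polynomially many points with independent uniform errors of polynomially small size, when $Nh^d\ge N^\gamma$ for some $\gamma>0$. Two constructions show where the bound ends. For compactly supported $C^3$ kernels with nonzero integral on sufficiently fine grids, the rate $N^{-l/d+\varepsilon}$ is attainable once $Nh^d\le c_\varepsilon\log N$. For the discontinuous box kernel, the bound fails even when $Nh^d$ is a small power of $N$.

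**Key words.** Monte Carlo approximation, quasi-interpolation, scattered data, minimax lower bound, post-processing, compound Poisson distribution

**AMS subject classifications.** 41A25, 41A63, 62G08, 65C05, 65D15

## 1. Introduction

A Monte Carlo quasi-interpolant can be accumulated on a grid in one pass, with each sample discarded as soon as it is used. The resulting table can then be sharpened by extrapolation, deconvolution, thresholding, or a trained denoiser. We determine when such post-processing can improve the order of convergence.

Let $d,l$ be positive integers, let $\Omega\subset\mathbb R^d$ be a bounded domain, and let $V$ be a nonempty open set with $\overline V\subset\Omega$. Write $\mathcal B$ for the unit ball of $W^l_\infty(\mathbb R^d)$. Let $X_1,\dots,X_N$ be independent and uniform in $\Omega$. Gao, Sun, Wu, and Zhou [9] introduced

$$Q_{\Psi,h}f(x)=\frac{|\Omega|}{N}\sum_{j=1}^N f(X_j)\Psi_h(x-X_j),\qquad \Psi_h=h^{-d}\Psi(\cdot/h).\tag{1.1}$$

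For $l>d/2$, a kernel satisfying the moment condition of order $l$, and $h=N^{-1/(2l+d)}$, they proved the rate $N^{-l/(2l+d)}$ in the pointwise root mean square sense and in mean $L^p$, $1\le p\le2$. They call this rate optimal by comparison with noisy regression, where it is the minimax rate [15]. That comparison gives no lower bound for exact values $f(X_j)$. From such values $f$ can be recovered at the rate $N^{-l/d}$, with a logarithmic loss in the uniform norm [12, 13].

In fact, for a nonzero continuous $\Psi\in L^1$, the function (1.1) on all of $\mathbb R^d$ determines every sample with $f(X_j)\neq0$, by Fourier division and analytic continuation. The question therefore concerns finite records of (1.1). Fix an integer $m\ge1$. For a compactly supported kernel, put

$$G_hf=\big(Q_{\Psi,h}f(hk/m)\big)_{k\in\mathbb Z^d}.\tag{1.2}$$

Only finitely many entries can be nonzero. A *recovery map* $R$ assigns to each table $y$ a function $R(y)$ on $V$. We require only that $R(y)(x)$ be jointly measurable. Our results are the following.

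(i) If $\Psi$ is Lipschitz and compactly supported, $N$ is large, and $Nh^d\ge C_0\log N$, then

$$\inf_R\ \sup_{f\in\mathcal B}\ \mathbb E\|R(G_hf)-f\|_{L^1(V)}\ \ge\ c\,N^{-l/(2l+d)}.\tag{1.3}$$

(ii) Suppose that all derivatives of $\Psi$ are bounded, as for Gaussian kernels, and fix $A,\gamma>0$. If $Nh^d\ge N^\gamma$, the same bound holds for any $N^A$ values of (1.1) recorded with independent uniform errors of size $N^{-A}$.

(iii) Suppose that $\Psi\in C^3$ is compactly supported, $\int\Psi\ne0$, and $m\ge m_0(\Psi)$. For every $\varepsilon>0$, a recovery map achieves error $O(N^{-l/d+\varepsilon})$ when $Nh^d\le c_\varepsilon\log N$. Thus the threshold in (i) has the correct order.

(iv) For the box kernel, (1.3) fails by a power of $N$ at a bandwidth for which $Nh^d$ is a positive power of $N$.

The last result exposes the difficulty in proving the first. The only randomness lies in the sites. A sum over a small cell is nearly an integer multiple of the local value of $f$, and whoever finds that integer can cancel most of the error. We show that a Lipschitz kernel hides these integers. Adjacent cells share a boundary point, and the table cannot tell to which cell a mass at that point belongs. Starting where $f$ vanishes, we use this to replace the integer counts by continuous variables, one cell at a time. Each replacement has an error exponentially small in $Nh^d$. This accuracy is what allows $N/\log N$ cells.

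Related work on (1.1) treats its variational properties [7], a normalized form of Shepard type [8], and spherical and periodic versions [17, 16]. For arbitrary post-processing, the earlier lower bounds known to us are the bound $N^{-l/d}$ valid for all methods and bounds of order $h^l$ obtained by counting stored entries (cf. [11]). Near the threshold, (1.3) exceeds both by a power of $N$.

The closest statistical work is that of Duval and Hoffmann [6] and Duval [5], on the information lost when a compound Poisson process is observed over long time steps. Their observations are independent increments, whereas our argument depends on the overlap between entries. Smoothing counts in order to compare experiments is an idea from asymptotic equivalence theory [3]. We also use saddlepoint tilting [4], Glaeser's inequality [10], and Assouad's method [18].

Section 2 fixes notation. Section 3 proves (i) and (ii), and section 4 gives the constructions for (iii) and (iv).

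## 2. Preliminaries

Positive constants $c,C$ may depend on $d,l,\Omega,V$, the kernel, $m$, and the space $F_0$ below. They do not depend on $N$, $f$, or any scale parameter. We write $\mathbb Q_s$ for the polynomials of degree at most $s$ in each variable, $\mathbf e_i$ for coordinate vectors, and $U=[0,1]^d$.

### 2.1. Distances between measures

For a finite signed measure $\mu$, let $\|\mu\|$ be the mass of $|\mu|$, and let $\hat\mu(\xi)=\int e^{i\xi\cdot s}d\mu(s)$. We identify densities with measures. The image of $\mu$ under a linear map $L$ is denoted by $L\mu$. Taking images commutes with convolution and does not increase the norm.

For probability measures, put $\mathrm{TV}(\mu,\nu)=\frac12\|\mu-\nu\|$. We use the same notation for random vectors with these laws. The Hellinger distance $H(p,q)=\|\sqrt p-\sqrt q\|_2$ dominates $\mathrm{TV}$, and $H^2$ is subadditive on products [18, section 2.4]. We also need the inequality [1]

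$$\mathrm{TV}\big(\mathrm{Binomial}(N,t),\mathrm{Poisson}(Nt)\big)\le t.\tag{2.1}$$

### 2.2. Tables and cell sums

The cubes $\delta(k+U)$, $k\in\mathbb Z^d$, are called *cells* of side $\delta$.

**Definition 2.1.** *Let $F_0$ be a finite-dimensional space of Lipschitz functions on $U$ containing the constants. A table of type $(F_0,\delta)$ is a random vector*

$$Y(f)=\sum_{j=1}^N f(X_j)\phi(X_j),$$

*where $\phi:\mathbb R^d\to\mathbb R^M$ is continuous and, for every $k\in\mathbb Z^d$, each component of $\phi(\delta(k+\cdot))|_U$ lies in $F_0$. The number $M$ is arbitrary.*

For a compactly supported Lipschitz kernel, (1.2) has type $(F_0,h)$. Here $F_0$ is spanned by $1$ and the finitely many nonzero restrictions $\Psi(k/m-\cdot)|_U$.

Let $F$ be the span of all products of an element of $\mathbb Q_l$ and an element of $F_0$. Its dimension is $n=D+1\ge2$. Choose an $L^2(U)$-orthonormal basis beginning with $1$, and arrange it as a vector $v=(1,v'):U\to\mathbb R\times\mathbb R^D$.

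Let $\nu_\lambda$ be the law of $\sum v(x)$, summed over a Poisson process of intensity $\lambda$ in $U$. The first coordinate of this sum is the number of points. Its mean is $\lambda\mathbf e_1$, and

$$\hat\nu_\lambda(\xi)=e^{\lambda\Lambda(i\xi)},\qquad \Lambda(\zeta)=\int_U\big(e^{\zeta\cdot v(x)}-1\big)dx.$$

Set $\rho=1/\max_U|v|$. For real $\theta,\xi$ with $|\theta|,|\xi|\le\rho$, orthonormality gives

$$\operatorname{Re}\Lambda(\theta+i\xi)=\Lambda(\theta)-\int_U e^{\theta\cdot v}\big(1-\cos(\xi\cdot v)\big)\le\Lambda(\theta)-\frac{|\xi|^2}{12}.\tag{2.2}$$

It also gives $\frac13I\le\nabla^2\Lambda(\theta)\le3I$.

We smooth $\nu_\lambda$ in two ways. First, fix an even smooth $\chi:\mathbb R^n\to[0,1]$ that equals $1$ for $|\xi|\le\rho/2$ and $0$ for $|\xi|\ge\rho$. Define $\kappa$ by $\hat\kappa=\chi$, and put $p_\lambda=\nu_\lambda*\kappa$. This is a real Schwartz function with integral one.

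Second, fix an even real Schwartz function $\eta$ on $\mathbb R$ with $\hat\eta=1$ on $[-1,1]$ and $\hat\eta=0$ outside $[-2,2]$. For $z\in U$, let $\eta_z$ be the image of $\eta(t)dt$ under $t\mapsto tv(z)$. Convolution with this signed measure adds a mass of size $t$ at $z$, with weight $\eta(t)$. Since $\hat\eta_z(\xi)=\hat\eta(\xi\cdot v(z))$ equals $1$ on the support of $\chi$,

$$p_\lambda*\eta_z=p_\lambda.\tag{2.3}$$

## 3. Lower bounds for post-processing

We first show that smoothing at a single point has almost the same effect as smoothing in all directions.

**Lemma 3.1.** *For each fixed $z\in U$ and all $\lambda\ge1$,*
$$\|\nu_\lambda*\eta_z-p_\lambda\|\le Ce^{-c\lambda}.$$

*Proof.* Let $\mu$ be the law of $v'(X)$, with $X$ uniform in $U$. No proper subspace of $\mathbb R^D$ contains all first partial derivatives of $v'$ almost everywhere. Otherwise a nontrivial combination of the components of $v'$ would be constant. By induction and Fubini's theorem, the Lipschitz map
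$$(x_1,\dots,x_D)\mapsto v'(x_1)+\dots+v'(x_D)$$
therefore has rank $D$ on a set of positive measure. By the coarea formula, $\mu^{*D}$ has a nonzero absolutely continuous part. Hence

$$\mu^{*D}=\alpha g+(1-\alpha)\mu_0,\tag{3.1}$$

where $0<\alpha<1$, $g$ is a bounded probability density, and $\mu_0$ is a probability measure.

Write $\xi=(\xi_1,\xi')$. In $\nu_{\lambda/2}$, condition on the number $j$ of points, and apply (3.1) to $\lfloor j/D\rfloor$ disjoint groups of $D$ points. Separate the terms that contain a factor $g$ from the term that does not. This gives $\nu_{\lambda/2}=\nu'+\nu''$, with both measures nonnegative and

$$|\hat\nu'(\xi)|\le|\hat g(\xi')|,\qquad \|\nu''\|=\mathbb E(1-\alpha)^{\lfloor j/D\rfloor}\le Ce^{-c\lambda}.$$

It suffices to bound the norm of $w=\nu'*\nu_{\lambda/2}*(\eta_z-\kappa)$. Its Fourier transform vanishes outside
$$K=\{\xi:\ |\xi|\ge\rho/2,\ |\xi\cdot v(z)|\le2\}.$$

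We claim that $\sup_K\operatorname{Re}\Lambda(i\xi)<0$. For large $|\xi'|$, this follows from $\operatorname{Re}\Lambda(i\xi)\le|\hat\mu(\xi')|-1$, (3.1), and the Riemann–Lebesgue lemma. The remaining part of $K$ is compact. If $\operatorname{Re}\Lambda(i\xi)=0$ there, the continuous function $\xi\cdot v$ takes values in $2\pi\mathbb Z$ and so is constant. Since $|\xi\cdot v(z)|\le2$, it is zero. Then $\xi=0$, a contradiction.

For fixed $\xi'$, the set $K$ confines $\xi_1$ to an interval of length $4$. Plancherel's theorem now shows that $w$ has a density with $\|w\|_2\le Ce^{-c\lambda}$. Also $\int|s|\,d|w|\le C\lambda$. Thus, for every $T>0$,
$$\|w\|\le CT^{n/2}e^{-c\lambda}+C\lambda/T.$$
The choice $T=e^{c\lambda/n}$ completes the proof. ∎

The function $p_\lambda$ need not be nonnegative, but it is very nearly so.

**Lemma 3.2.** *For all sufficiently large $\lambda$, we have $p_\lambda\ge-Ce^{-c\lambda}$ on $\mathbb R^n$.*

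*Proof.* Fix $s\in\mathbb R^n$, and put
$$\Phi(\zeta)=\Lambda(\zeta)-\zeta\cdot s/\lambda,\qquad \mathcal J(\theta)=\int\chi(\xi)e^{\lambda\Phi(\theta+i\xi)}d\xi.$$
For real $\theta$ the integral is real, and $\mathcal J(0)=(2\pi)^np_\lambda(s)$.

Let $\theta$ minimize $\Phi$ on the real ball $|\theta|\le\rho$. By convexity, $\Phi(t\theta)\le0$ for $0\le t\le1$. Integration by parts gives
$$\frac d{dt}\mathcal J(t\theta)=i\int\big(\theta\cdot\nabla\chi(\xi)\big)e^{\lambda\Phi(t\theta+i\xi)}d\xi.$$
On the support of $\nabla\chi$ we have $\rho/2\le|\xi|\le\rho$. Hence (2.2) yields
$$|\mathcal J(\theta)-\mathcal J(0)|\le Ce^{-\lambda\rho^2/48}.$$

If $|\theta|=\rho$, then minimality and $\nabla^2\Phi\ge I/3$ give $\Phi(\theta)\le-\rho^2/6$. In this case $|\mathcal J(\theta)|\le Ce^{-\lambda\rho^2/6}$.

If $|\theta|<\rho$, then $\nabla\Phi(\theta)=0$, and $\lambda^{n/2}e^{-\lambda\Phi(\theta)}\mathcal J(\theta)$ equals
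$$\int\chi\Big(\frac{\xi}{\sqrt\lambda}\Big)\exp\Big(\lambda\Lambda\Big(\theta+\frac{i\xi}{\sqrt\lambda}\Big)-\lambda\Lambda(\theta)-i\sqrt\lambda\,\xi\cdot\nabla\Lambda(\theta)\Big)d\xi.$$
The integrand is dominated by $e^{-|\xi|^2/12}$. By Taylor's formula, the integral converges, uniformly in $|\theta|\le\rho$, to
$$\int \exp\big(-\tfrac12\xi^T\nabla^2\Lambda(\theta)\xi\big)\,d\xi\ge(2\pi/3)^{n/2}.$$
So $\mathcal J(\theta)>0$ once $\lambda$ exceeds a constant independent of $s$. In both cases the assertion follows. ∎

**Lemma 3.3.** *There are $\lambda_0\ge1$ and probability densities $q_\lambda$, $\lambda\ge\lambda_0$, such that*

$$\|\nu_\lambda*\eta_0-q_\lambda\|+\|q_\lambda*\eta_{\mathbf e_1}-q_\lambda\|\le Ce^{-c\lambda}.\tag{3.2}$$

*Moreover, for every $n\times n$ matrix $A$ with $\|A-I\|\le1/2$,*

$$H(Aq_\lambda,q_\lambda)\le C\sqrt\lambda\,\|A-I\|.\tag{3.3}$$

*Proof.* The function $P_\lambda(u)=\lambda^{n/2}p_\lambda(\lambda\mathbf e_1+\sqrt\lambda u)$ has Fourier transform
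$$\chi(\xi/\sqrt\lambda)\exp\big(\lambda\Lambda(i\xi/\sqrt\lambda)-i\sqrt\lambda\,\xi_1\big).$$
On the support of the cutoff, the exponent has real part at most $-|\xi|^2/12$. Its gradient is $O(|\xi|)$, and each higher derivative is bounded uniformly in $\lambda\ge1$. Hence the $P_\lambda$ form a bounded subset of the Schwartz space.

Put $\omega(u)=(1+|u|^2)^{-n-1}$. The negative part of $P_\lambda$ is at most $C\omega^2$, and at most $Ce^{-c\lambda}$ by Lemma 3.2. Taking the geometric mean, we find $0<\epsilon_\lambda\le Ce^{-c\lambda/2}$ such that
$$\varphi=P_\lambda/\omega+\epsilon_\lambda>0.$$

Both $\varphi$ and its Hessian are bounded by a constant $C_*$ independent of $\lambda$. Taylor's formula at the point $u-\nabla\varphi(u)/C_*$ gives Glaeser's inequality $|\nabla\varphi|^2\le2C_*\varphi$. Since $|\nabla\sqrt\omega|\le C\sqrt\omega$, it follows that

$$|\nabla\sqrt{\varphi\omega}|\le C\sqrt\omega.\tag{3.4}$$

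Define
$$q_\lambda(s)=\frac{\lambda^{-n/2}}{1+\epsilon_\lambda\int\omega}\,(\varphi\omega)\Big(\frac{s-\lambda\mathbf e_1}{\sqrt\lambda}\Big).$$
This is a probability density with $\|q_\lambda-p_\lambda\|\le C\epsilon_\lambda$. Lemma 3.1 and (2.3) now give (3.2). By (3.4),
$$\int|s|^2|\nabla\sqrt{q_\lambda}|^2ds\le\frac C\lambda\int|\lambda\mathbf e_1+\sqrt\lambda u|^2\omega(u)\,du\le C\lambda.$$

Write $A=e^\Gamma$ with $\|\Gamma\|\le2\|A-I\|$. The square root of the density of $e^{t\Gamma}q_\lambda$ is $e^{-t\operatorname{tr}\Gamma/2}\sqrt{q_\lambda}(e^{-t\Gamma}s)$. Its derivative in $t$ has $L^2$-norm
$$\big\|\Gamma s\cdot\nabla\sqrt{q_\lambda}+\tfrac12(\operatorname{tr}\Gamma)\sqrt{q_\lambda}\big\|_2\le C\sqrt\lambda\,\|\Gamma\|.$$
Integration over $0\le t\le1$ proves (3.3). ∎

The measures $\nu_\lambda$ and $q_\lambda$ are mutually singular, because the former has an integer first coordinate. The next lemma shows that a table nevertheless cannot distinguish them.

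**Lemma 3.4.** *Let $B$ be a cube made of $J$ cells of side $\delta$. Let $g:B\to\mathbb R^M$ be continuous and vanish on $\partial B$. Suppose that for each cell there is a matrix $L_k$ with*
$$g(\delta(k+x))=L_kv(x),\qquad x\in U.$$
*Let $\lambda\ge\lambda_0$. Let the $S_k$ be independent with law $\nu_\lambda$, and let the $S_k^*$ be independent with law $q_\lambda$. Then*
$$\mathrm{TV}\Big(\sum_kL_kS_k,\ \sum_kL_kS^*_k\Big)\le CJe^{-c\lambda},$$
*with constants independent of $g$ and $M$.*

*Proof.* The first sum has as its law the convolution of the measures $L_k\nu_\lambda$. Replace these factors by $L_kq_\lambda$ one at a time, in order of increasing $k_1$. It suffices to show that each step changes the convolution by at most $Ce^{-c\lambda}$ in norm. We write $\approx$ for a difference of this size.

If cell $k$ is the first in its row, then $L_kv(0)=g(\delta k)=0$. Thus $L_k\eta_0$ is the unit mass at the origin, and (3.2) gives
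$$L_k\nu_\lambda=L_k(\nu_\lambda*\eta_0)\approx L_kq_\lambda.$$

Otherwise, the factor for $k'=k-\mathbf e_1$ has already been replaced. The two cells share the point $\delta k$, so
$$L_{k'}v(\mathbf e_1)=g(\delta k)=L_kv(0).$$
Consequently $L_{k'}\eta_{\mathbf e_1}=L_k\eta_0$. Both parts of (3.2) now give
$$\begin{aligned}L_{k'}q_\lambda*L_k\nu_\lambda&\approx L_{k'}(q_\lambda*\eta_{\mathbf e_1})*L_k\nu_\lambda\\&=L_{k'}q_\lambda*L_k(\eta_0*\nu_\lambda)\approx L_{k'}q_\lambda*L_kq_\lambda.\end{aligned}$$
All other factors are probability measures, and convolution with them does not increase the error. ∎

**Proposition 3.1.** *Let $Y$ have type $(F_0,\delta)$, with $\lambda=N\delta^d/|\Omega|\ge\lambda_0$. Let $B\subset\Omega$ be a cube made of cells, and let $W\subset B$ be a union of cells. Let $f,\tilde f$ be continuous on $\mathbb R^d$, vanish outside $B$, belong to $\mathbb Q_l$ on each cell, and agree outside $W$. Suppose that on $W$ we have $f\equiv a>0$ and $|\tilde f-a|\le\epsilon a$, where $\epsilon\le1/2$. Then*

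$$\mathrm{TV}\big(Y(f),Y(\tilde f)\big)\le\frac{2|B|}{|\Omega|}+CNe^{-c\lambda}+C\epsilon\sqrt{N|W|}.\tag{3.5}$$

*Proof.* Only sites in $B$ contribute. By (2.1), we may replace them by a Poisson process of intensity $N/|\Omega|$, at a cost of $|B|/|\Omega|$ for each table.

On each rescaled cell, the components of $f\phi$ and $\tilde f\phi$ lie in $F$. The tables therefore become $\sum L_kS_k$ and $\sum\tilde L_kS_k$, with $L_k$ and $\tilde L_k$ as in Lemma 3.4. There are at most $N/\lambda\le N$ cells in $B$. Hence we may replace $S_k$ by $S_k^*$ at a further cost of $CNe^{-c\lambda}$.

Outside $W$ we have $\tilde L_k=L_k$. On a cell in $W$, rescaled to $U$, define $T_k:F\to F$ by
$$T_ku=u+(\tilde f/a-1)\,\Pi u,$$
where $\Pi$ is the orthogonal projection onto $F_0$. Then $\|T_k-I\|\le\epsilon$, and $T_k(fu)=\tilde fu$ for $u\in F_0$. In the basis $v$, this says that $\tilde L_k=L_kA_k$ with $\|A_k-I\|\le\epsilon$.

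Put $A_k=I$ outside $W$. The two sums are then images, under the same linear map, of $(S_k^*)_k$ and $(A_kS_k^*)_k$. By (3.3), the squared Hellinger distance between these product laws is at most
$$C\lambda\epsilon^2|W|\delta^{-d}\le C\epsilon^2N|W|.$$
This proves (3.5). ∎

The last term in (3.5) has the size that Gaussian noise in the data would produce. We can now derive the main result.

**Theorem 3.1.** *Fix $F_0$. There are $C_0,c,N_0>0$ with the following property. If $N\ge N_0$ and $N\delta^d\ge C_0\log N$, then every table $Y$ of type $(F_0,\delta)$ and every recovery map $R$ satisfy*
$$\sup_{f\in\mathcal B}\mathbb E\|R(Y(f))-f\|_{L^1(V)}\ge cN^{-l/(2l+d)}.$$
*The supremum may be restricted to functions supported in a subset of $V$ of measure at most one.*

*Proof.* Put $r_N=N^{-1/(2l+d)}$. Let $\beta$ be the tensor product cardinal B-spline of degree $l$, supported on $[0,l+1]^d$. It belongs to $W^l_\infty$, satisfies $0\le\beta\le1$ and $\int\beta=1$, and its integer translates sum to one. We use bumps
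$$b_i(x)=\tau r^l\beta\big((x-x_i)/r\big),\qquad 1\le i\le J,$$
whose supports have disjoint interiors. If $r\le1$ and the constant $\tau>0$ is small, then $\sum\theta_ib_i\in\frac12\mathcal B$ for all $\theta\in[-1,1]^J$.

*Case 1: $\delta\le r_N$.* Fix a small $L_0>0$. For large $N$, we can choose $L\in\delta\mathbb N\cap[L_0,2L_0]$ and $x_0\in\delta\mathbb Z^d$ such that
$$B=x_0+[-lL,(l+1)L]^d\subset V,\qquad |B|\le\min(1,|\Omega|/10).$$
For a sufficiently small constant $a>0$, the function
$$f_*(x)=a\sum_{k\in\{-l,\dots,0\}^d}\beta\big((x-x_0)/L-k\big)$$
lies in $\frac12\mathcal B$. It vanishes outside $B$ and equals $a$ on $B_0=x_0+[0,L]^d$.

Take $r\in\delta\mathbb N\cap[r_N,2r_N]$, and place $J\ge cr^{-d}$ bumps in $B_0$ with $x_i\in\delta\mathbb Z^d$. For $\theta\in\{0,1\}^J$, set $f_\theta=f_*+\sum\theta_ib_i\in\mathcal B$.

Suppose that $\theta$ and $\theta'$ differ only in that $\theta_i=0$ and $\theta_i'=1$. Proposition 3.1 applies with $W=\operatorname{supp}b_i$ and $\epsilon=\tau r^l/a$. Since $Nr^{2l+d}\le2^{2l+d}$, it gives
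$$\mathrm{TV}\big(Y(f_\theta),Y(f_{\theta'})\big)\le\tfrac15+CNe^{-c\lambda}+C\tau\le\tfrac12,$$
provided $C_0$ is large and $\tau$ is small. The two laws thus have a common part of mass at least $1/2$. By the triangle inequality, the two expected errors at $x\in\operatorname{supp}b_i$ add up to at least $b_i(x)/2$. Averaging over $\theta$ and integrating in $x$ gives
$$2^{-J}\sum_\theta\mathbb E\|R(Y(f_\theta))-f_\theta\|_{L^1(V)}\ge\tfrac14J\tau r^{l+d}\ge cr_N^l.$$

*Case 2: $\delta>r_N$.* Here a dimension count suffices. Fix a cube $B_0\subset V$ of measure at most one. The components of $\phi$, restricted to $B_0$, span a space of dimension at most $C_1r_N^{-d}$. Take $r$ to be a small constant multiple of $r_N$, so that $J\ge2C_1r_N^{-d}$ bumps fit in $B_0$. Put $f_\theta=\sum\theta_ib_i$, and give $\theta$ the density
$$\varpi(\theta)=\prod_i\cos^2(\pi\theta_i/2)\,\mathbf 1_{[-1,1]}(\theta_i).$$
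The variables $\partial_i\log\varpi$ are independent and centered, with variance $\pi^2$. Therefore $\|\varpi(\cdot+u)-\varpi\|_1\le\pi|u|$.

Condition on the sites. The linear map $\theta\mapsto Y(f_\theta)$ has rank at most $J/2$. Let $P$ be the orthogonal projection onto its kernel. The shift by $u=P\mathbf e_i/\pi$ leaves the table unchanged, and changes $f_\theta(x)$ by $P_{ii}b_i(x)/\pi$ on $\operatorname{supp}b_i$. The densities $\varpi$ and $\varpi(\cdot+u)$ have a common part of mass at least $1/2$. As before, the error at such an $x$, averaged over $\theta$, is at least $P_{ii}b_i(x)/(4\pi)$. Since $\sum_iP_{ii}\ge J/2$, the average $L^1$-error is at least $J\tau r^{l+d}/(8\pi)\ge cr_N^l$. Finally, average over the sites. ∎

The functions used in the proof lie in the unit ball of every $W^l_p(\mathbb R^d)$. Applying the theorem to (1.2) and using Hölder's inequality, we obtain the converses of both error estimates of [9].

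**Corollary 3.1.** *Let $\Psi$ be Lipschitz and compactly supported, and fix $m$. For $N\ge N_0$ and $Nh^d\ge C_0\log N$, inequality (1.3) holds. Moreover, every recovery map satisfies*
$$\sup_{f\in\mathcal B}\,\sup_{x\in V}\mathbb E|R(G_hf)(x)-f(x)|^2\ge cN^{-2l/(2l+d)}$$
*and, for $1\le p<\infty$,*
$$\sup_{\|f\|_{W^l_p}\le1}\mathbb E\|R(G_hf)-f\|^p_{L^p(V)}\ge c_pN^{-pl/(2l+d)}.$$

*Remark 3.1.* The order in (1.3) is attained if $\int\Psi=1$ and the moments of $\Psi$ of orders $1,\dots,l-1$ vanish. For $h=N^{-1/(2l+d)}$, each entry near $V$ has bias $O(h^l)$ and variance $O(1/(Nh^d))$, as in [9]. Local $\mathbb Q_{l-1}$-interpolation of the table preserves this order.

*Remark 3.2.* Theorem 3.1 also covers tables that combine many scales. One example is a Lipschitz, compactly supported tensor product spline kernel with integer knots, evaluated on $\delta\mathbb Z^d$ for any finite set of bandwidths in $\delta\mathbb N$. Another is the set of all empirical coefficients in a compactly supported Lipschitz multiresolution wavelet basis, up to a level $j$ with $2^{jd}\le cN/\log N$.

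We turn to smooth kernels and arbitrary evaluation points.

**Theorem 3.2.** *Let $\Psi\in C^\infty(\mathbb R^d)$ be bounded together with each of its derivatives, and fix $A,\gamma>0$. Take $M\le N^A$ points $t_i\in\mathbb R^d$ and bandwidths $h_i$ with $Nh_i^d\ge N^\gamma$. Put*
$$Z_i(f)=Q_{\Psi,h_i}f(t_i)+\xi_i,$$
*where the $\xi_i$ are uniform in $[-N^{-A},N^{-A}]$ and independent of each other and of the sites. For all sufficiently large $N$, every recovery map satisfies*
$$\sup_{f\in\mathcal B}\mathbb E\|R(Z(f))-f\|_{L^1(V)}\ge c_{A,\gamma}N^{-l/(2l+d)}.$$

*Proof.* Choose an integer $s\ge1$ with $\gamma(s+1)/d>2A+2$. Let $C_0$ be the constant of Theorem 3.1 for $F_0=\mathbb Q_s$, and set $\delta=(C_0\log N/N)^{1/d}$. Let $\phi_i$ be the continuous piecewise $\mathbb Q_s$ Lagrange interpolant of $|\Omega|N^{-1}\Psi_{h_i}(t_i-\cdot)$ on the cells of side $\delta$. For $f\in\mathcal B$ and large $N$, the corresponding table satisfies
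$$|Y_i(f)-Q_{\Psi,h_i}f(t_i)|\le Ch_i^{-d}(\delta/h_i)^{s+1}\le N^{-2A-1}.$$
Conditioning on the sites and comparing shifted uniform distributions gives $\mathrm{TV}(Z(f),Y(f)+\xi)\le1/N$.

We may assume $|R|\le1$, since truncation does not increase the error. Replacing $Z(f)$ by $Y(f)+\xi$ then changes the expected error by at most $2|V|/N$. By Jensen's inequality, the recovery map $y\mapsto\mathbb E_\xi R(y+\xi)$ does at least as well as $R(Y(f)+\xi)$. Theorem 3.1 applies to that map, and $1/N=o(N^{-l/(2l+d)})$. ∎

## 4. Examples

**Example I: below the logarithmic threshold.** When $Nh^d$ is small, some sites have no close neighbors. We show that their data can be read from the table and that, almost surely, no cluster of sites imitates a single one.

**Theorem 4.1.** *Let $\Psi\in C^3(\mathbb R^d)$ be compactly supported with $\int\Psi\ne0$. There are $m_0,C_1$ with the following property. For fixed $m\ge m_0$ and all $N\ge2$, $h>0$, some recovery map satisfies*
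$$\sup_{f\in\mathcal B}\mathbb E\|R(G_hf)-f\|^2_{L^\infty(V)}\le C\Big(\frac{e^{C_1Nh^d}\log N}{N}\Big)^{2l/d}.$$

*Proof.* Choose an integer $s\ge1$ with $\operatorname{supp}\Psi\subset[-s,s]^d$, and put $\psi(x)=(\Psi(k/m-x))_k$. Up to a known factor, the table is $y=\sum_jf(X_j)\psi(X_j/h)$.

*Step 1: for large $m$, the vectors $\psi(x)$ at any four distinct points of $K=[-2s,2s+1]^d$ are linearly independent.* Let $\mathcal P_3$ denote the polynomials of total degree at most three. For $p\in\mathcal P_3$, the Riemann sums
$$T_mp(x)=m^{-d}\sum_kp(k/m)\Psi(k/m-x)$$
converge in $C^3(K)$ to $Tp(x)=\int p(x+t)\Psi(t)dt$. Since $\int\Psi\neq0$, the map $T$ is an automorphism of $\mathcal P_3$.

Kergin interpolation at four points of $K$ is a linear projection $\mathcal K:C^3(K)\to\mathcal P_3$ that preserves the values at those points. Its integral formula [14] bounds its norm independently of the points. Hence $\mathcal KT_m$ is invertible on $\mathcal P_3$ for $m\ge m_0$, with $m_0$ independent of the points. So $T_mp$ can take arbitrary values at four distinct points. A linear relation among the four vectors would contradict this.

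*Step 2: reading off samples.* For a cell $\sigma$ of side $h$, let $\sigma^{(i)}$ be its closed neighborhood of radius $ish$ in the maximum norm. Call a pair $(x,w)$ with $x\in\sigma$ and $w\ne0$ *visible* if $y=w\psi(x/h)$ at all nodes in $\sigma^{(3)}$. Each cell yields at most one such pair, and that pair is a Borel function of $y$.

We claim that almost surely every visible pair is a true sample. If $(x,w)$ is visible, then $y$ is nonzero at a node in $\sigma^{(1)}$. So some $X_j\in\sigma^{(2)}$ has $f(X_j)\neq0$. On the nodes in $\sigma^{(3)}$, the contribution of all other sites equals
$$w\psi(x/h)-f(X_j)\psi(X_j/h).$$
Unless $(x,w)=(X_j,f(X_j))$, this is a nonzero combination of at most two vectors $\psi(t/h)$, $t\in\sigma^{(2)}$, in which $t=X_j$ occurs. These vectors vanish at nodes outside $\sigma^{(3)}$, so such a representation is unique by Step 1. Thus $X_j$ lies in a set of at most two points determined by the other sites. This has probability zero, which proves the claim.

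Conversely, call $X_j\in\sigma$ *isolated* if it is the only site in $\sigma^{(4)}$. An isolated site with $f(X_j)\ne0$ gives a visible pair.

*Step 3: counting isolated sites.* Put $b=(8s+1)^d$ and $\lambda=Nh^d/|\Omega|$. Divide the cells into $b$ classes so that, within each class, the cubes $\sigma^{(4)}$ have disjoint interiors. For a measurable $S\subset\Omega$, one class covers a part of $S$ of measure at least $|S|/b$.

For a Poisson process of intensity $N/|\Omega|$ in $\Omega$, the set $S\cap\sigma$ contains an isolated site with probability at least $N|S\cap\sigma|e^{-b\lambda}/|\Omega|$. These events are independent within a class. The process has exactly $N$ points with probability at least $1/(3\sqrt N)$. For the original sites, therefore,

$$\mathbb P\{S\text{ contains no isolated site}\}\le3\sqrt N\exp\Big(-\frac{N|S|e^{-b\lambda}}{b|\Omega|}\Big).\tag{4.1}$$

*Step 4: recovery.* Set $r^d=C_2e^{b\lambda}(\log N)/N$, with $C_2$ large. If $r$ exceeds a small constant, take $R=0$. Otherwise cover $V$ by at most $CN$ nonoverlapping cubes of side $r$ contained in $\Omega$. In each cube, fix $l^d$ subcubes of side $cr$ around the points of an interior tensor grid. For small $c$, any choice of one point from each subcube admits $\mathbb Q_{l-1}$-interpolation with bounded Lebesgue constant.

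If every subcube contains the point of a visible pair, interpolate one such pair from each. Otherwise return zero on the cube. Truncate the result to $[-1,1]$.

By (4.1), with probability at least $1-N^{-2l/d}$, a visible pair exists in every subcube on at least half of which $f\ne0$. Consider this event. Where we interpolate, the error is $O(r^l)$. Where we return zero, $f$ vanishes on a fixed fraction of the cube. Its Taylor polynomial of degree $l-1$ is then $O(r^l)$ on that subset. By the Remez inequality [2], the maximum of a polynomial on a cube is at most a constant times its supremum on such a subset, with a constant depending only on the degree, the dimension, and the fraction. Hence $f=O(r^l)$ on the whole cube. The theorem follows with $C_1=b/|\Omega|$. ∎

Taking $Nh^d\le c_\varepsilon\log N$ with $c_\varepsilon<\varepsilon d/(lC_1)$ gives statement (iii).

**Example II: the box kernel.** Let $\Psi$ be the indicator of $(-1,0]^d$, and let $m=1$. Up to a known factor, the table consists of the sums $y_\sigma=\sum_{X_j\in\sigma}f(X_j)$ over the cells of side $h$. Lemma 3.4 no longer applies, and the counts can be recovered wherever $f$ is not too small.

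**Proposition 4.1.** *Put $\gamma=1/(3(2l+d))$, and choose $h$ so that $Nh^d/|\Omega|=N^\gamma$. For the box kernel and large $N$, some recovery map satisfies*
$$\sup_{f\in\mathcal B}\,\sup_{x\in V}\mathbb E|R(G_hf)(x)-f(x)|^2\le CN^{-2l(1+\gamma)/(2l+d)}.$$

*Proof.* Set $\lambda=N^\gamma$ and $r=N^{-(1+\gamma)/(2l+d)}$. Then
$$h/r\to0,\qquad\lambda^3r\to0,\qquad (Nr^d)^{-1}=\lambda r^{2l}.$$

Fix $x\in V$. Group the cells into cubic blocks of side between $r$ and $2r$, and take a cube of $l^d$ blocks containing $x$. The averages over these blocks determine a polynomial in $\mathbb Q_{l-1}$. Hence there are weights $|a_\sigma|\le C(h/r)^d$ on the cells of this cube that reproduce the value at $x$ of every such polynomial from its cell averages. Applied to the cell averages of $f\in\mathcal B$, they give $f(x)+O(r^l)$.

Let $n_\sigma$ be the number of sites in $\sigma$. Consider
$$T_1=\sum_\sigma a_\sigma y_\sigma/\lambda,\qquad T_2=\sum_\sigma a_\sigma y_\sigma/n_\sigma,$$
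where $T_2$ is defined on the event $\mathcal E_1$ that $\lambda/2\le n_\sigma\le2\lambda$ for all these cells. Computing the variance gives

$$\mathbb E|T_1-f(x)|^2\le Cr^{2l}+C(|f(x)|+r)^2\lambda r^{2l}.\tag{4.2}$$

Given the counts, the sites are independent and uniform in their cells, and $f$ oscillates by $O(h)$ on a cell. Hence

$$\mathbb E\big[|T_2-f(x)|^2\mathbf 1_{\mathcal E_1}\big]\le Cr^{2l}+Ch^2\lambda r^{2l}\le Cr^{2l}.\tag{4.3}$$

Let $\mathcal E=\mathcal E_1\cap\{|T_1-f(x)|\le\lambda r\}$. The variance of $T_1$ and the contribution of each site to it are both $O(\lambda r^{2l})$. Bernstein's inequality, applied to $T_1$ and to the counts, gives $\mathbb P(\mathcal E^c)\le CNe^{-c\lambda}$.

If $|T_1|<1/\lambda$, return $T_1$. Otherwise let $\hat n_\sigma$ be a positive integer nearest to $y_\sigma/T_1$, and return $\sum a_\sigma y_\sigma/\hat n_\sigma$. In either case, truncate to $[-1,1]$.

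On $\mathcal E$, the first case can occur only if $|f(x)|\le2/\lambda$, and then (4.2) is $O(r^{2l})$. In the second case,
$$|y_\sigma/T_1-n_\sigma|\le n_\sigma(Cr+\lambda r)/|T_1|\le C\lambda^3r<1/2.$$
So all counts are recovered exactly, and (4.3) applies. The event $\mathcal E^c$ contributes $o(r^{2l})$. ∎

## 5. Conclusions and discussion

For compactly supported Lipschitz kernels and $Nh^d\ge C_0\log N$, no processing of the table (1.2) improves the worst-case rate of [9], although the data contain no noise. For the $C^3$ kernels and fine grids of Theorem 4.1, reducing $Nh^d$ to a small multiple of $\log N$ brings the exponent arbitrarily close to $l/d$. We have not determined the best exponent between these two multiples of $\log N$.

The lower bounds assume uniform sites and tables formed only from sums $\sum_jf(X_j)\phi(X_j)$. They do not cover methods that also retain information about the sites alone, such as the denominator in Shepard's form [8] or a least squares Gram matrix. Under the hypotheses of Theorems 3.1 and 3.2, a faster rate therefore requires changing what is recorded while the samples are still available.

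## References

[1] A. D. Barbour and P. Hall, *On the rate of Poisson convergence*, Math. Proc. Cambridge Philos. Soc., 95 (1984), pp. 473–480.

[2] Yu. A. Brudnyi and M. I. Ganzburg, *On an extremal problem for polynomials in n variables*, Math. USSR-Izv., 7 (1973), pp. 345–356.

[3] A. V. Carter, *Deficiency distance between multinomial and multivariate normal experiments*, Ann. Statist., 30 (2002), pp. 708–730.

[4] H. E. Daniels, *Saddlepoint approximations in statistics*, Ann. Math. Statist., 25 (1954), pp. 631–650.

[5] C. Duval, *When is it no longer possible to estimate a compound Poisson process?*, Electron. J. Stat., 8 (2014), pp. 274–301.

[6] C. Duval and M. Hoffmann, *Statistical inference across time scales*, Electron. J. Stat., 5 (2011), pp. 2004–2030.

[7] W. Gao, G. E. Fasshauer, X. Sun, and X. Zhou, *Optimality and regularization properties of quasi-interpolation: Deterministic and stochastic approaches*, SIAM J. Numer. Anal., 58 (2020), pp. 2059–2078.

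[8] W. Gao, L. Hu, X. Sun, and X. Zhou, *Quasi-interpolation with random sampling centers*, preprint, arXiv:2512.19988, 2025.

[9] W. Gao, X. Sun, Z. Wu, and X. Zhou, *Multivariate Monte Carlo approximation based on scattered data*, SIAM J. Sci. Comput., 42 (2020), pp. A2262–A2280.

[10] G. Glaeser, *Racine carrée d'une fonction différentiable*, Ann. Inst. Fourier, 13 (1963), pp. 203–210.

[11] S. Heinrich, *Lower bounds for the complexity of Monte Carlo function approximation*, J. Complexity, 8 (1992), pp. 277–300.

[12] D. Krieg, E. Novak, and M. Sonnleitner, *Recovery of Sobolev functions restricted to iid sampling*, Math. Comp., 91 (2022), pp. 2715–2738.

[13] D. Krieg and M. Sonnleitner, *Random points are optimal for the approximation of Sobolev functions*, IMA J. Numer. Anal., 44 (2024), pp. 1346–1371.

[14] C. A. Micchelli and P. Milman, *A formula for Kergin interpolation in $\mathbb R^k$*, J. Approx. Theory, 29 (1980), pp. 294–296.

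[15] C. J. Stone, *Optimal global rates of convergence for nonparametric regression*, Ann. Statist., 10 (1982), pp. 1040–1053.

[16] Z. Sun, *Weight-adapted ANOVA kernels for high-dimensional periodic approximation*, preprint, arXiv:2610.19409, 2026.

[17] Z. Sun, M. Lv, and X. Sun, *Monte Carlo quasi-interpolation of spherical data*, preprint, arXiv:2510.12027, 2025.

[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
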